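# Two-Sided Bounds and Exact Asymptotics for Induced Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outcomes of the $k$ observations whose covariates are nearest to a point are often treated as an i.i.d. sample from a target law $P$. Bugni, Canay, and Kim (2026) bound the resulting error from above. This paper bounds it from both sides, for every i.i.d. sampling law and all $2\le k\le n$, with outcomes listed in sample order. For an explicit average $A$ of marginal errors, the joint Hellinger distance lies between $cA^{5/4}$ and $A^{1/2}$, and the joint total variation distance lies between $cA^2$ and $(2A)^{1/2}$. The constant is universal and all four exponents are optimal. This yields a necessary and sufficient condition for convergence and turns the Hellinger theorem of those authors into an equivalence.

Under quadratic mean differentiability and a small-ball bound of order $r^d$, we also show that the outcomes are within $O(k^{1/2}(k/n)^{2/d})$ of an i.i.d. sample from their own marginal law, including at boundary points. When moreover $k\to\infty$, $k/n\to0$, and the first-order bias is nondegenerate, we find exact asymptotic equivalents of both distances to the target.

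KEYWORDS: induced order statistics, nearest neighbors, Hellinger distance, total variation distance, mixtures of product measures.

JEL classification codes: C12, C14.

## 1 Introduction

A common way to learn about the law of an outcome $Y$ at a covariate value $x_0$ is to keep the $k$ observations nearest to $x_0$ and act as if their outcomes had been drawn independently at $x_0$. These outcomes are known as induced order statistics (IOS); see David and Galambos (1974), Bhattacharya (1974), and Kaufmann and Reiss (1992). The device underlies nearest-neighbor estimators and permutation tests in regression discontinuity designs (Canay and Kamat, 2018).

Two general results quantify its accuracy as $k$ grows with the sample size $n$. For a covariate in $\mathbf R^d$, Falk et al. (2010, Theorem 3.5.2) obtain the Hellinger rate $k^{1/2}(k/n)^{2/d}$ under a restrictive expansion of the joint density at an interior point. Bugni, Canay, and Kim (2026), henceforth BCK, convert any polynomial marginal rate into a joint rate. They deduce the rate $k^{1/2}(k/n)^{1/d}$ under quadratic mean differentiability (QMD). Both joint results are upper bounds. They do not say for which laws and which $k$ the approximation fails, or how large the error actually is.

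Formally, the IOS vector $S_n$ is conditionally i.i.d. from $\Pi_U$. Here $\Pi_u$ is the law of $Y$ in the neighborhood of $x_0$ that has probability $u$, and $U$ is the random probability content of the neighborhood reaching the $(k+1)$-th neighbor. The known bounds apply convexity to this mixture. Convexity cannot be reversed for general mixtures, because components far from $P^k$ can average to a law close to $P^k$. We show that it can be reversed for IOS, because the neighborhoods are nested.

The paper makes three contributions. First, with $A=E\min\{1,k\mathrm H^2(\Pi_U,P)\}$, we prove

$$
cA^{5/4}\le \mathrm H(\mathcal L(S_n),P^k)\le A^{1/2},\qquad cA^{2}\le \mathrm{TV}(\mathcal L(S_n),P^k)\le (2A)^{1/2}
$$

for all $2\le k\le n$ and every law of $(X,Y)$. No exponent can be improved. As a consequence, the marginal Hellinger rate assumed by BCK is necessary for their joint Hellinger rate. It is even necessary for convergence, at any speed, throughout their range of $k$.

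Second, we separate dependence from bias. Under the hypotheses of BCK's theorem, the distance from $\mathcal L(S_n)$ to the product of its own marginals is at most of the order of the *square* of their Hellinger bound. Under QMD and a small-ball condition it is $O(k^{1/2}(k/n)^{2/d})$. The IOS are then asymptotically i.i.d. for $k=o(n^{4/(4+d)})$, well beyond the range $k=o(n^{2/(2+d)})$, and the exponent $4/(4+d)$ is optimal.

Third, under QMD and the small-ball condition, we compute the leading term of both distances to $P^k$ when $k\to\infty$ and $k/n\to0$. For every such law with nondegenerate first-order bias, this describes the entire transition of the error from zero to one.

Section 2 gives the notation and reviews earlier work. Section 3 states the results, Section 4 applies them, and Section 5 examines their sharpness. Appendix A contains the proofs and Appendix B the supporting lemmas.

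## 2 Setup and Notation

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. with an arbitrary law $Q$ on $\mathbf R^d\times\mathbf R^m$. Fix $x_0$, put $R=\|X-x_0\|$, and let $F$ be the distribution function of $R$. To allow for ties, take an independent uniform variable $\zeta$ for each observation and set

$$V=F(R-)+\zeta\,\{F(R)-F(R-)\}.$$

Then $V$ is uniform on $(0,1)$ and $R=F^{-1}(V)$ almost surely (Rüschendorf, 2009). Ranking by $V$ is ranking by distance, with ties broken at random.

For a deterministic $k$, let $S_n$ list the outcomes of the $k$ observations with the smallest $V_i$, in their original sample order, as in BCK. The target $P$ may be any probability measure on $\mathbf R^m$. In applications it is the law of $Y$ given $X=x_0$.

For $u\in(0,1]$, define $\Pi_u=\mathcal L(Y\mid V\le u)$. These laws are nested, in the sense that

$$
u\,\Pi_u\le u'\,\Pi_{u'}\quad\text{as measures, whenever }u\le u'. \tag{2.1}
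$$

Let $U=V_{(k+1)}\sim\mathrm{Beta}(k+1,n-k)$ if $k<n$, and $U=1$ if $k=n$. Given the set of selected indices and the unselected observations, the selected observations are independent and each is conditioned only on $V<U$. This gives the representation of Kaufmann and Reiss (1992),

$$
M:=\mathcal L(S_n)=E[\Pi_U^k]. \tag{2.2}
$$

Every coordinate of $S_n$ has law $\bar P:=E[\Pi_U]$, which depends on $(n,k)$.

We write $\mathrm H^2(P,P')=\frac12\int(\sqrt p-\sqrt{p'})^2$ and $\mathrm{TV}(P,P')=\sup_B|P(B)-P'(B)|$. We use without comment that $\mathrm H^2\le\mathrm{TV}\le\sqrt2\,\mathrm H$, that $\mathrm H^2$ is jointly convex, and that neither distance increases under a measurable map. We also use

$$
\tfrac12\min\{1,k\mathrm H^2(P,P')\}\le \mathrm H^2(P^k,P'^k)=1-\{1-\mathrm H^2(P,P')\}^k\le\min\{1,k\mathrm H^2(P,P')\}. \tag{2.3}
$$

### 2.1 Existing results

Let $B_r$ be the open ball of radius $r$ around $x_0$, let $P_r=\mathcal L(Y\mid X\in B_r)$, and let $\mathcal X$ be the support of $X$. The following is Theorem 2 in the March 2026 version of BCK and Theorem 1 in the November 2026 revision.

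**Theorem 1 (BCK).** *Let $Q$ have a joint density. Suppose the Lebesgue density of $X$ is positive and Lipschitz at $x_0$ relative to $\mathcal X$, and $\mathrm{Vol}(B_r\cap\mathcal X)\ge cr^d$ for small $r$. If $\mathrm H(P_r,P)=O(r^{a_h})$ and $\mathrm{TV}(P_r,P)=O(r^{a_{tv}})$, then, uniformly in $1\le k<n$,*

$$
\mathrm H(M,P^k)=O\big(k^{1/2}(k/n)^{a_h/d}\big),\qquad \mathrm{TV}(M,P^k)=O\big(\min\{k(k/n)^{a_{tv}/d},\,k^{1/2}(k/n)^{a_h/d}\}\big).
$$

BCK show that QMD gives $a_h=a_{tv}=1$, and they construct examples in which these *marginal* rates are sharp. Their revision adds that, under QMD at an interior point, the marginal distances are $o(r)$ and the joint distances are $o(k^{1/2}(k/n)^{1/d})$ when $k/n\to0$.

Three other lines of work are related. Falk and Marohn (1993) prove a converse in extreme value theory, where the rate of convergence of extremes determines the rate in the von Mises condition. Han and Niles-Weed (2024) compare a different exchangeable law, the permutation mixture, with the product of its marginals. Kontorovich (2024) and Avital et al. (2026) bound from below the total variation distance between two product measures. Those bounds do not apply directly to the mixture (2.2).

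## 3 Rates of Convergence from Above and Below

Let $U'$ be an independent copy of $U$, and define

$$
A=E\min\{1,\,k\mathrm H^2(\Pi_U,P)\},\qquad D=k\,\big\{E\,\mathrm H^4(\Pi_U,\Pi_{U'})\big\}^{1/2}.
$$

Both quantities involve only laws of a single outcome. The first measures distance from the target. The second measures how much $\Pi_u$ varies over the likely values of $U$.

**Theorem 2.** *There is a universal constant $c>0$ such that, for every $Q$, every $P$, and all $2\le k\le n$:*

*(a) $cA^{5/4}\le\mathrm H(M,P^k)\le A^{1/2}$.*

*(b) $cA^{2}\le\mathrm{TV}(M,P^k)\le(2A)^{1/2}$.*

*(c) $\mathrm H(M,\bar P^k)\le 9D$.*

*The upper bounds also hold for $k=1$.*

The upper bounds in (a) and (b) are the convexity argument of Falk et al. (2010) and BCK. The new statements are the two lower bounds and part (c). Section 5 shows that every exponent in the theorem is optimal.

For $k\ge2$, the approximation is therefore asymptotically valid if and only if $A\to0$. When $k$ grows, this criterion has a deterministic form.

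**Corollary 1.** *Consider any sequence of problems $(Q,P,n,k)$ with $k\to\infty$ and $k/n\to0$. Then $\mathrm{TV}(M,P^k)\to0$ if and only if*

$$
\sup_{u:\ |nu-k|\le \bar t\sqrt k}\ \sqrt k\,\mathrm H(\Pi_u,P)\to0\quad\text{for every fixed }\bar t<\infty. \tag{3.1}
$$

It is not enough to check $u=k/n$. If $Y=1\{V>k/n\}$ and $P$ is the point mass at zero, then $\Pi_{k/n}=P$ but (3.1) fails.

The next result strengthens Theorem 1. It drops the conditions on the covariate, adds the converse, and gives an expansion whose remainder is the square of the original Hellinger bound.

**Theorem 3.** *For any fixed $Q$ and $P$ and any $\alpha>0$, the following are equivalent:*

*(i) $\mathrm H(\Pi_u,P)=O(u^\alpha)$ as $u\downarrow0$.*

*(ii) $\mathrm H(M,P^k)=O(k^{1/2}(k/n)^\alpha)$ uniformly in $1\le k\le n$.*

*(iii) $\mathrm{TV}(M,P^k)\to0$ for every sequence $k=o(n^{2\alpha/(1+2\alpha)})$.*

*When they hold, for $\rho\in\{\mathrm H,\mathrm{TV}\}$ and uniformly in $1\le k\le n$,*

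$$
\rho(M,P^k)=\rho(\bar P^k,P^k)+O\big(k(k/n)^{2\alpha}\big). \tag{3.2}
$$

Under the covariate conditions of Theorem 1, $F$ is continuous, $F(r)\asymp r^d$ for small $r$, and $P_r=\Pi_{F(r)}$. Statement (i) with $\alpha=a_h/d$ is then exactly the hypothesis $\mathrm H(P_r,P)=O(r^{a_h})$. The other term in Theorem 1 comes from BCK's inequality $\mathrm{TV}(M,P^k)\le kE\,\mathrm{TV}(\Pi_U,P)$, which also holds for every $Q$.

### 3.1 Asymptotic independence

Theorem 3 restricts only averages over neighborhoods. Pointwise smoothness gives a smaller remainder. Let $P_x$, $x\in\mathcal X$, be a version of the law of $Y$ given $X=x$, and take $P=P_{x_0}$.

**Assumption 1.** There is $c_0>0$ such that $F(r)\ge c_0r^d$ for all small $r>0$.

This is weaker than the covariate conditions of Theorem 1. It allows boundary points and does not require $X$ to have a density.

**Theorem 4.** *Let Assumption 1 hold and let $a>0$.*

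*(a) If $\mathrm H(P_x,P)=O(\|x-x_0\|^a)$ as $x\to x_0$ in $\mathcal X$, then, uniformly in $1\le k\le n$,*

$$\mathrm H(M,\bar P^k)=O\big(k^{1/2}(k/n)^{2a/d}\big).$$

*In particular, $\mathrm H(M,\bar P^k)\to0$ whenever $k=o(n^{4a/(4a+d)})$.*

*(b) If $\sup_{x,x'\in\mathcal X\cap B_r}\chi^2(P_x,P_{x'})=O(r^{2a})$ as $r\downarrow0$, then $\mathrm H(M,\bar P^k)=O((k/n)^{2a/d})$ uniformly in $1\le k\le n$.*

*(c) The range in (a) is sharp. There are a law $Q$ satisfying the hypotheses of (a) and a sequence of pairs $(n,k)$, with $n\to\infty$ and $k\asymp n^{4a/(4a+d)}$, along which $\inf_{P'}\mathrm{TV}(M,P'^k)$ stays bounded away from zero.*

With $a=1$, part (a) attains the rate of Falk et al. (2010) without their expansion of the density and without requiring an interior point. The comparison, however, is with $\bar P^k$ rather than $P^k$. Part (b) covers, for instance, $P_x=N(\mu(x),1)$ with $\mu$ Lipschitz. In that model the IOS are asymptotically i.i.d. for every $k=o(n)$.

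### 3.2 Differentiability in quadratic mean

**Assumption 2.** The laws $P_x$ have densities $p_x$ with respect to a $\sigma$-finite measure $\nu$. There is $\dot\ell:\mathbf R^m\to\mathbf R^d$ with $\int\|\dot\ell\|^2dP<\infty$ such that, as $x\to x_0$ in $\mathcal X$,

$$
\big\|\sqrt{p_x}-\sqrt{p_{x_0}}\,\{1+\tfrac12(x-x_0)^\top\dot\ell\}\big\|_{L^2(\nu)}=o(\|x-x_0\|).
$$

This is BCK's QMD condition. It implies the hypothesis of Theorem 4(a) with $a=1$. For $a>1$, the example in Theorem 4(c) satisfies it with $\dot\ell=0$. Thus $4/(4+d)$ is the largest exponent $\gamma$ such that $k=o(n^\gamma)$ guarantees an i.i.d. approximation under Assumptions 1–2.

Let $I=\int\dot\ell\dot\ell^\top dP$, and let $X^*$ be the covariate attached to the first coordinate of $S_n$. Define

$$
b=E\big[(X^*-x_0)1\{\|X^*-x_0\|\le1\}\big],\qquad \tau=(k\,b^\top Ib)^{1/2},\qquad \varepsilon=k^{1/2}(k/n)^{1/d}.
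$$

The vector $b$ is the mean displacement of a selected covariate, truncated to avoid moment conditions. The number $\varepsilon$ is BCK's rate, and $\tau=O(\varepsilon)$ under Assumption 1. Let $\Phi$ be the standard normal distribution function.

**Theorem 5.** *Fix $Q$ satisfying Assumptions 1–2, and let $k/n\to0$.*

*(a) $\mathrm H(M,P^k)=(1-e^{-\tau^2/8})^{1/2}+o(\varepsilon)$.*

*(b) If also $k\to\infty$, then $\mathrm{TV}(M,P^k)=2\Phi(\tau/2)-1+o(\varepsilon)$.*

*(c) Suppose $\liminf\tau/\varepsilon>0$. Then in (a) and (b) the ratio of the distance to its leading term tends to one. Both distances tend to zero if and only if $k=o(n^{2/(2+d)})$, and they tend to one if and only if $k/n^{2/(2+d)}\to\infty$.*

At an interior point where $X$ has a positive continuous density, symmetry gives $\tau=o(\varepsilon)$. Part (a) then reduces to the refinement in BCK's revision. Part (c) is the relevant case at a boundary.

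## 4 Applications

Consider first one side of a regression discontinuity design. Let $d=1$ and $X\ge x_0$, and suppose $X$ has a density that is right-continuous at $x_0$ with value $g_0>0$. Suppose Assumption 2 holds with $I>0$.

Since $F^{-1}(v)\sim v/g_0$ as $v\downarrow0$, the truncated mean displacement given $V\le u$ equals $u/(2g_0)+u\,e(u)$, where $e$ is bounded and $e(0+)=0$. Now average over $U$, using $EU=(k+1)/(n+1)$, Lemma 1(a), and the Cauchy–Schwarz inequality. This gives $b\sim(k+1)/(2g_0n)$ when $k/n\to0$.

Theorem 5(c) therefore applies to *every* such design. In particular,

$$
k\sim\lambda n^{2/3}\quad\Longrightarrow\quad \mathrm{TV}(M,P^k)\to2\Phi\Big(\frac{\lambda^{3/2}\sqrt I}{4g_0}\Big)-1 .
$$

Total variation is the largest possible difference in rejection probability between a test applied to $S_n$ and the same test applied to an ideal sample. Its limit is at most $\delta\in(0,1)$ exactly when

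$$
\lambda\le\Big\{\frac{4g_0}{\sqrt I}\,\Phi^{-1}\Big(\frac{1+\delta}2\Big)\Big\}^{2/3}.
$$

Consider next a confidence set for a functional $\theta(\cdot)$ that has its nominal coverage under every i.i.d. law, such as an order-statistic interval for a quantile. Under Assumptions 1–2, Theorem 4(a) shows that, when computed from $S_n$, it covers $\theta(\bar P)$ with a coverage loss of $O(k^{1/2}(k/n)^{2/d})$. For $d=1$, inference on this local-average parameter is valid for $k=o(n^{4/5})$. Passing from $\theta(\bar P)$ to $\theta(P)$ then requires only a bound on the bias of that one functional.

## 5 Understanding the Bounds

The lower bounds rely on the structure of the mixture (2.2). To see this, let $P$ be uniform on $\{-1,1\}^L$ and average the laws $((1+y_l)P)^k$ over $l=1,\dots,L$. The Hellinger distance of each component from $P^k$ is positive and does not depend on $L$. Yet the $\chi^2$-divergence of the mixture from $P^k$ is $(2^k-1)/L$, which vanishes as $L\to\infty$.

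The nesting property (2.1) limits how quickly $\Pi_u$ can move through new directions in this way. Some cancellation remains possible, and the exponents $5/4$ and $2$ measure how much.

**Proposition 1.** *Fix $n>k\ge2$. For each of the four inequalities in Theorem 2(a)–(b), there is a sequence of pairs $(Q,P)$ with $0<A\to0$ along which its two sides have the same order. The same is true of Theorem 2(c), with $0<D\to0$. For $k=1<n$, it is possible that $M=P$ while $A>0$.*

The gap between the lower and upper bounds thus cannot be closed by a bound that depends only on $A$.

## 6 Concluding Remarks

For deterministic $k\ge2$ and outcomes in sample order, validity of the IOS approximation is determined by the marginal quantity $A$, with no condition on the sampling law. Under Assumptions 1–2, the error has two sources with different thresholds. Bias matters at $k\asymp n^{2/(2+d)}$ whenever its first-order term is nondegenerate. Dependence is negligible for $k=o(n^{4/(4+d)})$.

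## Appendix A Proofs of the main results

Constants $C$ may change from line to line. In Section A.1 they are universal.

### A.1 Proof of Theorem 2

By (2.2), convexity, and (2.3), we have $\mathrm H^2(M,P^k)\le E\,\mathrm H^2(\Pi_U^k,P^k)\le A$. This gives the upper bounds in (a) and (b). If $k=n$, then $M=\Pi_1^k$, so $\mathrm{TV}(M,P^k)\ge\mathrm H^2(M,P^k)\ge A/2$, and the lower bounds follow from $A\le1$.

For the lower bounds, assume from now on that $2\le k<n$. Put $j=\lfloor k/2\rfloor\ge k/3$ and $N=P^j$. For an interval $J$, put $N_J=E[\Pi_U^j\mid U\in J]$. The first $2j$ coordinates of $S_n$ have law $E[\Pi_U^j\otimes\Pi_U^j]$, so Lemma 3 gives lower bounds on the distances between $M$ and $P^k$. Let $u(\cdot)$ be the quantile function of $U$, and write $\tilde q=\min\{q,1-q\}$. The *log-length* of an interval with endpoints $u<u'$ is $\log(u'/u)$.

**Lower bound in (a).** Fix an integer $L\ge3$. Set $q_l=\frac12(l/L)^3$ and $q_{2L-l}=1-q_l$ for $0\le l\le L$. For $1\le l\le2L$, define

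$$J_l=(u(q_{l-1}),u(q_l)],\qquad w_l=q_l-q_{l-1},\qquad l^*=\min\{l,2L+1-l\}.$$

Adjacent weights differ by a factor of at most $7$, and $w_l\le\frac32(l^*)^2/L^3$. The four cells with $l^*\le2$ have total probability $8/L^3$.

By Lemma 1(b), a cell with $l^*\ge2$ has log-length at most

$$\frac{18}{\sqrt k}\log\frac{l^*}{l^*-1}\le\frac{36}{l^*\sqrt k}.$$

Hence, if $l^*\ge3$, the union $J_{l-1}\cup J_l\cup J_{l+1}$ has log-length at most $\delta_l=126/(l^*\sqrt k)$. For every $u\in J_l$ we then have $J_{l+1}\subset[u,e^{\delta_l}u]$ and $J_{l-1}\subset[e^{-\delta_l}u,u]$. Lemma 2 gives

$$
\begin{aligned}
\min\{1,k\mathrm H^2(\Pi_u,P)\}&\le3\min\{1,kh_+^2(u,\delta_l)\}+3\min\{1,kh_-^2(u,\delta_l)\}+3k\delta_l^2\\
&\le18\,\mathrm H^2(N_{J_{l+1}},N)+18\,\mathrm H^2(N_{J_{l-1}},N)+C/(l^*)^2 .
\end{aligned}
$$

Integrate over $U$, bounding the integrand by one on the four outer cells. Since $\sum_lw_l/(l^*)^2\le3/L^2$,

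$$
A\le252\sum_{l=1}^{2L}w_l\,\mathrm H^2(N_{J_l},N)+\frac C{L^2}\le C\Big(\sqrt L\,\mathrm H(M,P^k)+\frac1{L^2}\Big),
$$

where the last step is Lemma 3(b). If $\mathrm H(M,P^k)=0$, let $L\to\infty$ to get $A=0$. Otherwise take $L=\lceil3\,\mathrm H(M,P^k)^{-2/5}\rceil$, which gives $A\le C\,\mathrm H(M,P^k)^{4/5}$.

**Lower bound in (b).** Fix $q\in(0,1)$. Put $u=u(q)$ and $\omega=\{24\,\mathrm{TV}(M,P^k)/\tilde q\}^{1/2}$. We show that

$$
\min\{1,k\mathrm H^2(\Pi_u,P)\}\le C\omega. \tag{A.1}
$$

Since $\int_0^1\tilde q^{-1/2}dq<\infty$, integrating (A.1) over $q$ gives $A\le C\,\mathrm{TV}(M,P^k)^{1/2}$, as required.

For $s\in(0,1]$, let $J_s^+=[u,u(q+s\tilde q/12)]$ and $J_s^-=[u(q-s\tilde q/12),u]$. Each has probability $s\tilde q/12$ and, by Lemma 1(b), log-length at most $s/\sqrt k$. Lemma 3(a) yields

$$
\mathrm{TV}(N_{J_s^\pm},N)\le\omega s^{-1/2}. \tag{A.2}
$$

Let $\pi$ and $p$ be the densities of $\Pi_u$ and $P$ with respect to $\Pi_u+P$, and put $\lambda=\sqrt k\log(\pi/p)\in[-\infty,\infty]$. We split the Hellinger integral according to whether $|\lambda|>2$.

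*Large values of $|\lambda|$.* Take $\delta=k^{-1/2}$. On $\{\lambda>2\}$ we have $\sqrt{p/\pi}<e^{-\delta}$, and therefore

$$
\frac{e^{-\delta/2}\sqrt\pi-\sqrt p}{\sqrt\pi-\sqrt p}\ge\frac{e^{-\delta/2}-e^{-\delta}}{1-e^{-\delta}}=\frac1{1+e^{\delta/2}}\ge\frac13 .
$$

The same inequality holds on $\{\lambda<-2\}$ with $\pi$ and $p$ exchanged. Thus

$$\tfrac12\int_{|\lambda|>2}(\sqrt\pi-\sqrt p)^2\le9\{h_+^2(u,\delta)+h_-^2(u,\delta)\}.$$

By Lemma 2(b) and (A.2) with $s=1$, we have $\min\{1,kh_\pm^2(u,\delta)\}\le6\omega$. Hence

$$
\min\Big\{1,\frac k2\int_{|\lambda|>2}(\sqrt\pi-\sqrt p)^2\Big\}\le108\,\omega. \tag{A.3}
$$

*Small values of $|\lambda|$.* Let $B^+=\{\lambda>2s\}$ and $B^-=\{\lambda<-2s\}$. By (2.1),

$$
\Pi_{u'}(B^+)\ge e^{s/\sqrt k}P(B^+)\ \text{ for }u'\in J_s^+,\qquad \Pi_{u'}(B^-)\le e^{-s/\sqrt k}P(B^-)\ \text{ for }u'\in J_s^- .
$$

In each case the probability moves in a single direction by at least $\Delta=sP(B^\pm)/(2\sqrt k)$. Lemma 4, applied to the number of coordinates in $B^\pm$, gives $\mathrm{TV}(N_{J_s^\pm},N)\ge sP(B^\pm)/28$. With (A.2), this shows that $sP(|\lambda|>2s)\le56\,\omega s^{-1/2}$.

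Using $|e^x-1|\le2|x|$ for $|x|\le1$, we obtain

$$
\frac k2\int_{|\lambda|\le2}(\sqrt\pi-\sqrt p)^2\le\frac12\int\min\{\lambda^2,4\}\,dP=4\int_0^1sP(|\lambda|>2s)\,ds\le448\,\omega .
$$

Together with (A.3), this proves (A.1).

**Part (c).** Let $\beta=D/k$. Keeping the law of $U$ fixed, define $M_i=E[\Pi_U^i]$ and $d_i=\mathrm H(M_i,\bar P^i)$. We prove by induction that

$$
d_i\le9i\beta\quad\text{for all }i\ge1. \tag{A.4}
$$

Clearly $d_1=0$. Put $\psi(u)=E\,\mathrm H^2(\Pi_u,\Pi_{U'})$. Convexity and (2.3) give $\mathrm H^2(\Pi_u^i,M_i)\le i\psi(u)$, and Jensen's inequality gives $E\psi(U)^2\le\beta^2$.

For $i\ge2$, set $i_1=\lfloor i/2\rfloor$ and $i_2=\lceil i/2\rceil$. By Lemma 5 and the subadditivity of $\mathrm H^2$ over products,

$$
d_i\le\mathrm H(M_i,M_{i_1}\otimes M_{i_2})+\mathrm H(M_{i_1}\otimes M_{i_2},\bar P^i)\le\sqrt{18i_1i_2}\,\beta+(d_{i_1}^2+d_{i_2}^2)^{1/2}.
$$

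Since $i_1i_2\le i^2/4$ and $i_1^2+i_2^2\le5i^2/9$, the induction hypothesis bounds the right side by $(3/\sqrt2+3\sqrt5)\,i\beta\le9i\beta$. Taking $i=k$ proves (c). ∎

### A.2 Proof of Corollary 1

Write $v(t)=(k+t\sqrt k)/n$ and $U=v(T)$. The central limit theorem for intermediate uniform order statistics gives $T\Rightarrow N(0,1)$. Hence (3.1) implies $A\to0$, and so $\mathrm{TV}(M,P^k)\to0$.

Conversely, suppose $\mathrm{TV}(M,P^k)\to0$. Then $A\to0$ by Theorem 2(b). Fix $\bar t$ and $\eta>0$, and cover $[-\bar t-2\eta,\bar t+2\eta]$ by finitely many consecutive intervals of length $\eta$. The probability that $T$ lies in any one of them has a positive limit. Each interval therefore contains a point $t'$, which may vary along the sequence, with $\sqrt k\,\mathrm H(\Pi_{v(t')},P)\to0$.

Every $t\in[-\bar t,\bar t]$ has such a point within distance $2\eta$ on each side. Apply Lemma 2 with $\delta=3\eta/\sqrt k$, which is admissible for large $k$. This gives $\sqrt k\,\mathrm H(\Pi_{v(t)},P)\le3\eta+o(1)$ uniformly in $|t|\le\bar t$. Let $\eta\downarrow0$. ∎

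### A.3 Proof of Theorem 3

Since $\mathrm H\le1$, statement (i) gives $\mathrm H(\Pi_u,P)\le Cu^\alpha$ on all of $(0,1]$. By Lemma 1(a) and the triangle inequality, both $A$ and $D$ are $O(k(k/n)^{2\alpha})$. Theorem 2 then yields (ii) and (3.2). That (ii) implies (iii) is immediate.

Suppose (i) fails. There are $u_i\to0$ such that $h_i=\mathrm H(\Pi_{u_i},P)$ satisfies $h_i/u_i^\alpha\to\infty$. Put $k_i=\lceil1/(h_iu_i^\alpha)\rceil$ and $n_i=\lceil k_i/u_i\rceil$. Then $k_i\to\infty$, $k_i/n_i\to0$, and $|n_iu_i-k_i|\le1$. Moreover,

$$
k_i(k_i/n_i)^{2\alpha}\le u_i^\alpha/h_i+u_i^{2\alpha}\to0,\qquad k_ih_i^2\ge h_i/u_i^\alpha\to\infty .
$$

The first limit says that $k_i=o(n_i^{2\alpha/(1+2\alpha)})$. The second says that (3.1) fails along $(n_i,k_i)$. Pass to a subsequence on which $n_i$ is strictly increasing, and set $k=1$ for all other sample sizes. By Corollary 1, the resulting sequence violates (iii). ∎

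### A.4 Proof of Theorem 4

Put $\alpha=a/d$ and $Z=\log(U/U')$. Assumption 1 and $R=F^{-1}(V)$ imply

$$
\min\{R,1\}\le CV^{1/d}\quad\text{almost surely}. \tag{A.5}
$$

For $u<u'$, let $K=E[P_X\mid u<V\le u']$ and $t=1-u/u'\le\log(u'/u)$. Then $\Pi_u=E[P_X\mid V\le u]$ and

$$\Pi_{u'}=(1-t)\Pi_u+tK.$$

**Part (a).** By (A.5) and convexity, $\mathrm H(K,P)$ and $\mathrm H(\Pi_u,P)$ are at most $C(u')^\alpha$. Using convexity again,

$$\mathrm H^2(\Pi_{u'},\Pi_u)\le t\,\mathrm H^2(K,\Pi_u)\le Ct(u')^{2\alpha}.$$

The Cauchy–Schwarz inequality and Lemma 1(a) now give

$$
D^2\le Ck^2E\big[Z^2\max\{U,U'\}^{4\alpha}\big]\le Ck(k/n)^{4\alpha}. \tag{A.6}
$$

Apply Theorem 2(c).

**Part (b).** By (A.5) and the joint convexity of $\chi^2$, there is $u_1\in(0,1)$ such that $\chi^2(K,\Pi_u)\le C(u')^{2\alpha}$ whenever $u<u'\le u_1$. For these values,

$$\mathrm H^2(\Pi_{u'},\Pi_u)\le\chi^2(\Pi_{u'},\Pi_u)=t^2\chi^2(K,\Pi_u)\le Ct^2(u')^{2\alpha}.$$

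If $k\le nu_1/2$, Hoeffding's inequality gives $\Pr(U>u_1)\le e^{-nu_1^2/2}$. Hence, by Lemma 1(a),

$$
D^2\le Ck^2E\big[Z^4\max\{U,U'\}^{4\alpha}\big]+2k^2e^{-nu_1^2/2}\le C(k/n)^{4\alpha},
$$

and Theorem 2(c) applies. If $k>nu_1/2$, the claim follows from $\mathrm H\le1$.

**Part (c).** Let $X$ be uniform on $B_1$, so that $V=R^d$. Given $V=v\in(2^{-i},2^{1-i}]$ with $i\ge1$, let $Y=i$ with probability $v^{2\alpha}$ and $Y=0$ otherwise. Let $P_{x_0}$ be the point mass at zero. Then $\mathrm H^2(P_x,P)\le\|x-x_0\|^{2a}$.

Take $k=\lceil2^{4\alpha i}\rceil$ and $n=2^ik$, so that $k\asymp n^{4a/(4a+d)}$ as $i\to\infty$. Define

$$J=(0,k/n],\qquad J'=[(k+\sqrt k)/n,\ (k+2\sqrt k)/n].$$

By the limit used in Section A.2, both $\Pr(U\in J)$ and $\Pr(U\in J')$ have positive limits.

For $u\in J$ we have $\Pi_u(\{i\})=0$. For $u'\in J'$ and $k\ge4$, we have $\Pi_{u'}(\{i\})\ge\frac12k^{-1/2}2^{-2\alpha i}\ge1/(2k)$. Hence $\mathrm H(\Pi_u,\Pi_{u'})\ge1/(2\sqrt k)$.

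By the triangle inequality, any $P'$ satisfies $k\mathrm H^2(\Pi_u,P')\ge1/16$ either throughout $J$ or throughout $J'$. The quantity $A$ computed with target $P'$ is therefore bounded away from zero, uniformly in $P'$. Theorem 2(b) completes the proof. ∎

### A.5 Proof of Theorem 5

Put $r=(k/n)^{1/d}$, so that $\varepsilon=\sqrt k\,r$, and let $h=\mathrm H(\bar P,P)$. Lemma 6 gives $b=O(r)$, $h\to0$, and

$$
\sqrt k\,h=\tau/\sqrt8+o(\varepsilon). \tag{A.7}
$$

By Theorem 4(a), $\mathrm H(M,\bar P^k)=O(\varepsilon r)=o(\varepsilon)$. We may thus replace $M$ by $\bar P^k$ in (a) and (b). Arguing along subsequences, we may also assume that $\varepsilon\to\varepsilon_0\in[0,\infty]$ and $b/r\to\gamma$.

**Part (a).** By (2.3), $\mathrm H^2(\bar P^k,P^k)=1-\exp\{-kh^2(1+o(1))\}$. The map $x\mapsto(1-e^{-x^2})^{1/2}$ is Lipschitz on $[0,\infty)$, so (A.7) gives the claim.

**Part (b).** The claim is trivial if $\varepsilon_0=\infty$, so assume $\varepsilon_0<\infty$. Let $\varphi=\gamma^\top\dot\ell$. By Lemma 6,

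$$\sqrt{\bar p}=\sqrt{p_{x_0}}\,(1+r\varphi/2)+o(r)\quad\text{in }L^2(\nu).$$

Since $\bar p$ integrates to one, $\int\varphi\,dP=0$.

Given $\eta>0$, choose a bounded $\varphi'$ with $\int\varphi'dP=0$ and $\|\varphi'-\varphi\|_{L^2(P)}\le\eta$. Put $\sigma=\|\varphi'\|_{L^2(P)}$ and $P'=(1+r\varphi')P$, which is a probability measure for small $r$. Then

$$
\mathrm{TV}(\bar P^k,P'^k)\le\sqrt{2k}\,\mathrm H(\bar P,P')\le\eta\varepsilon+o(\varepsilon),\qquad|\varepsilon\sigma-\tau|\le\eta\varepsilon+o(\varepsilon).
$$

As $\eta$ is arbitrary, it suffices to show that $\mathrm{TV}(P'^k,P^k)=2\Phi(\varepsilon\sigma/2)-1+o(\varepsilon)$. Work under $P^k$, and let $\Lambda=\prod_{i\le k}(1+r\varphi'(y_i))$.

If $\varepsilon_0>0$, then

$$\log\Lambda=r\sum_i\varphi'(y_i)-\frac{r^2}2\sum_i\varphi'(y_i)^2+O(kr^3)\Rightarrow N(-\varepsilon_0^2\sigma^2/2,\ \varepsilon_0^2\sigma^2).$$

Hence $\mathrm{TV}(P'^k,P^k)=E(1-\Lambda)_+\to2\Phi(\varepsilon_0\sigma/2)-1$.

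If $\varepsilon_0=0$, orthogonality gives

$$E\Big(\Lambda-1-r\sum_i\varphi'(y_i)\Big)^2=(1+r^2\sigma^2)^k-1-kr^2\sigma^2=O(\varepsilon^4).$$

By the central limit theorem and uniform integrability, $\frac12E|\Lambda-1|=\varepsilon\sigma/\sqrt{2\pi}+o(\varepsilon)$. This equals $2\Phi(\varepsilon\sigma/2)-1+o(\varepsilon)$.

**Part (c).** Now $\tau\asymp\varepsilon$. If $\varepsilon_0<\infty$, both leading terms have exact order $\varepsilon$, so the ratios tend to one.

If $\varepsilon_0=\infty$, both leading terms tend to one, and it suffices to show that $\mathrm H(M,P^k)\to1$. By (A.7), eventually $h\ge c_1r$ for some $c_1>0$. Fix $\lambda>0$ and put $i=\lceil\lambda/r^2\rceil$. Since $kr^2\to\infty$, eventually $i\le k$.

The first $i$ coordinates of $S_n$ have law $M_i$. By (A.4) and (A.6), $\mathrm H(M_i,\bar P^i)=O(ik^{-1/2}r^2)\to0$. Therefore

$$\liminf\mathrm H^2(M,P^k)\ge\liminf\mathrm H^2(\bar P^i,P^i)\ge1-e^{-c_1^2\lambda}.$$

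Let $\lambda\to\infty$.

The last assertion of (c) follows for $\mathrm H$ because $\varepsilon=(k/n^{2/(2+d)})^{(2+d)/(2d)}$. It follows for $\mathrm{TV}$ from the standard inequalities $\mathrm H^2\le\mathrm{TV}\le\mathrm H(2-\mathrm H^2)^{1/2}$. ∎

### A.6 Proof of Proposition 1

Constants here may depend on $(n,k)$. For the upper bounds in (a) and (b), let $Y\sim\mathrm{Bernoulli}(\frac12+\eta)$ be independent of $X$, let $P=\mathrm{Bernoulli}(\frac12)$, and let $\eta\downarrow0$. Then $A\asymp\eta^2$, while $\sqrt2\,\mathrm H(M,P^k)\ge\mathrm{TV}(M,P^k)\ge\eta$.

For the remaining claims, let $X=V$ be uniform on $[0,1]$ and $x_0=0$. Let $G$ be the distribution function of $U$. Fix an integer $L\ge1$, a number $w\in(0,1]$, and

$$0<\eta\le\eta_L:=1/\{L(1+2\pi\sup G')\}.$$

Let $P$ put mass $1-w$ on $0\in\mathbf R^L$ and spread mass $w$ uniformly over $\{-1,1\}^L$. This outcome space is finite, so it can be relabeled as a subset of $\mathbf R$.

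Put $\psi(u)=\eta\sin(2\pi LG(u))$ and $l(u)=\lceil LG(u)\rceil$. Since $|(v\psi(v))'|\le1$, the function $y\mapsto1+(v\psi(v))'\,y_{l(v)}$ is a probability density with respect to $P$. Take it as the density of $Y$ given $X=v$.

The function $\psi$ vanishes wherever $l(\cdot)$ jumps, so integration gives $d\Pi_u/dP=1+\psi(u)y_{l(u)}$. Consequently $\mathrm H^2(\Pi_u,P)\asymp w\psi(u)^2$ and $A\asymp w\eta^2$.

Let $c_i=\int_0^1\sin^i(2\pi t)\,dt$, so that $c_1=0$ and $c_2=\frac12$. Expanding the product in (2.2) gives

$$
\frac{dM}{dP^k}=1+\frac1L\sum_{l=1}^L\ \sum_{B\subset\{1,\dots,k\},\,|B|\ge2}c_{|B|}\,\eta^{|B|}\prod_{i\in B}y_{i,l}. \tag{A.8}
$$

We use three choices of the parameters.

- Take $w=1$, $\eta=\eta_L$, and $L\to\infty$. The monomials in (A.8) are orthonormal, so $\mathrm H^2(M,P^k)\le\chi^2(M,P^k)\le2^k\eta^4/L=O(L^{-5})$. Since $A\asymp L^{-2}$, we get $\mathrm H(M,P^k)=O(A^{5/4})$.
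- Take $L=1$, $\eta=\eta_1$, and $w\to0$. Each monomial has $L^1(P^k)$ norm at most $w^2$. Hence $\mathrm{TV}(M,P^k)=O(w^2)=O(A^2)$.
- Take $L=w=1$ and $\eta\to0$. Then $\bar P=P$ and $D=O(\eta^2)$. The product of the first two coordinates has mean $\eta^2/2$ under $M$ and zero under $P^k$. Hence $\sqrt2\,\mathrm H(M,\bar P^k)\ge\eta^2/4$.

In each case Theorem 2 supplies the opposite inequality. Finally, when $k=1$ the sum in (A.8) is empty, so $M=P$ although $A>0$. ∎

## Appendix B Auxiliary results

**Lemma 1.** *(a) For every $s>0$ and $1\le k\le n$, $EU^s\le C_s(k/n)^s$ and $E|\log(U/U')|^s\le C_sk^{-s/2}$.*

*(b) If $k<n$, the quantile function $u(\cdot)$ of $U$ satisfies*

$$\log\frac{u(q')}{u(q)}\le\frac6{\sqrt k}\int_q^{q'}\frac{dt}{\min\{t,1-t\}}\qquad\text{for }0<q<q'<1.$$

*Proof.* For integer $s$, $EU^s=\prod_{i=1}^s\frac{k+i}{n+i}\le\{(1+s)k/n\}^s$. Jensen's inequality handles other $s$.

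By the representation of Rényi (1953), $-\log U$ has the law of $\sum_{i=k+1}^nE_i/i$, where the $E_i$ are independent standard exponentials. Since $\sum_{i>k}i^{-2}\le1/k$, for $\theta=\pm\sqrt k/2$ we have

$$Ee^{\theta\log(U/U')}=\prod_{i=k+1}^n(1-\theta^2/i^2)^{-1}\le4/3.$$

This completes (a).

For (b), the density $f$ of $\log U$ is proportional to $e^{(k+1)z}(1-e^z)^{n-k-1}$ on $z<0$, so it is log-concave. Its variance is at most $1/k$, so Chebyshev's inequality gives $\sup f\ge3\sqrt k/16\ge\sqrt k/6$.

The function $\phi(q)=f(\log u(q))$ has derivative $(f'/f)(\log u(q))$, which is nonincreasing. Thus $\phi$ is concave, a familiar property of log-concave laws (Bobkov, 1996). A nonnegative concave function on $(0,1)$ satisfies $\phi(q)\ge\min\{q,1-q\}\sup\phi$. Integrating $(\log u)'=1/\phi$ gives the result. ∎

The next lemma is where nesting enters. Its second part uses the tensorization argument for convex sets of laws due to Le Cam and Birgé; see Le Cam (1986, Chapter 16).

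**Lemma 2.** *Fix $u\in(0,1]$ and $\delta\ge0$. Let $\pi$ and $p$ be densities of $\Pi_u$ and $P$, and define $h_\pm=h_\pm(u,\delta)\ge0$ by*

$$
h_+^2=\tfrac12\int(e^{-\delta/2}\sqrt\pi-\sqrt p)_+^2,\qquad h_-^2=\tfrac12\int(e^{-\delta/2}\sqrt p-\sqrt\pi)_+^2 .
$$

*(a) $\mathrm H(\Pi_u,P)\le h_++h_-+\delta$.*

*(b) If $N'$ is a mixture of laws $\Pi_{u'}^j$ with $u'\in[u,e^\delta u]\cap(0,1]$, then*

$$\mathrm H^2(N',P^j)\ge1-(1-h_+^2)^j\ge\tfrac12\min\{1,jh_+^2\}.$$

*The same holds with $h_-$ for mixtures over $u'\in[e^{-\delta}u,u]$.*

*Proof.* We have $(\sqrt\pi-\sqrt p)_+\le(e^{-\delta/2}\sqrt\pi-\sqrt p)_++\frac\delta2\sqrt\pi$, and likewise with $\pi$ and $p$ exchanged. Taking $L^2$ norms proves (a).

For (b), define two sets of probability measures,

$$\mathcal C_+=\{P':P'\ge e^{-\delta}\Pi_u\},\qquad\mathcal C_-=\{P':P'\le e^{\delta}\Pi_u\}.$$

By (2.1), the laws $\Pi_{u'}$ in the two cases belong to $\mathcal C_+$ and $\mathcal C_-$, respectively. If $P'\in\mathcal C_+$, then $\sqrt{p'}-\sqrt p\ge e^{-\delta/2}\sqrt\pi-\sqrt p$. If $P'\in\mathcal C_-$, then $\sqrt p-\sqrt{p'}\ge e^{\delta/2}(e^{-\delta/2}\sqrt p-\sqrt\pi)$. Hence $\int\sqrt{pp'}\le1-h_\pm^2$ for every $P'\in\mathcal C_\pm$.

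Both sets are closed under mixing. Under $N'$, the conditional law of each coordinate given the earlier ones is a mixture of the $\Pi_{u'}$, so it lies in the relevant set. Integrating out the coordinates from last to first bounds the Hellinger affinity of $N'$ and $P^j$ by $(1-h_\pm^2)^j$. ∎

**Lemma 3.** *Let $(N_u)$ be a Markov kernel, $N$ a probability measure, and $M^{(2)}=E[N_U\otimes N_U]$. Let $J_1,\dots,J_L$ be disjoint sets with $w_l=\Pr(U\in J_l)>0$, and put $N_{J_l}=E[N_U\mid U\in J_l]$. Then:*

*(a) $w_l\,\mathrm{TV}^2(N_{J_l},N)\le2\,\mathrm{TV}(M^{(2)},N\otimes N)$ for each $l$.*

*(b) $\sum_lw_l\,\mathrm H^2(N_{J_l},N)\le4\sqrt L\ \mathrm H(M^{(2)},N\otimes N)$.*

*Proof.* Write $\mu f=\int f\,d\mu$. For (a), take any set $B$ and let $g=1_B-N(B)$. The function $g\otimes g$ is bounded by one in absolute value and has mean zero under $N\otimes N$. Its mean under $M^{(2)}$ is $E(N_Ug)^2\ge w_l(N_{J_l}g)^2$. Take the supremum over $B$.

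For (b), let $f_l$ and $f_0$ be densities of $N_{J_l}$ and $N$. With the convention $0/0=0$, put

$$
\phi_l=\frac{f_l-f_0}{f_l+f_0},\qquad g_l=\phi_l-N\phi_l,\qquad\Delta_l=\int\frac{(f_l-f_0)^2}{f_l+f_0}\ge2\,\mathrm H^2(N_{J_l},N).
$$

Then $|g_l|\le2$, $Ng_l=0$, $N_{J_l}g_l=\Delta_l$, and $Ng_l^2\le\Delta_l$. Let $t=\sum_lw_l\Delta_l$. We may assume $t>0$.

Define the vector $g=(\sqrt{w_l}\,g_l)_{l\le L}$ and

$$
\Sigma=N(gg^\top),\qquad W=(\mathrm{Id}+(L/t)\Sigma)^{-1},\qquad\Gamma(z,z')=g(z)^\top Wg(z').
$$

Since $\|g\|^2\le4$ and $0\prec W\preceq\mathrm{Id}$, we have $|\Gamma|\le4$. The eigenvalues of $W\Sigma$ lie in $[0,t/L]$. With $\theta=t/\sqrt L$, it follows that

$$
(N\otimes N)\Gamma=0,\qquad(N\otimes N)\Gamma^2=\mathrm{tr}\{(W\Sigma)^2\}\le\theta^2 .
$$

Next we bound $M^{(2)}\Gamma$ from below. Let $v_l=\sqrt{w_l}\,N_{J_l}g$. Jensen's inequality gives

$$M^{(2)}\Gamma=E[(N_Ug)^\top W(N_Ug)]\ge\sum_lv_l^\top Wv_l.$$

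If $e_l$ is the $l$-th coordinate vector, then $t=\sum_le_l^\top v_l$. Also $\mathrm{tr}\,\Sigma\le t$, so $\mathrm{tr}\,W^{-1}\le2L$. By the Cauchy–Schwarz inequality,

$$t^2\le\mathrm{tr}(W^{-1})\sum_lv_l^\top Wv_l\le2L\,M^{(2)}\Gamma.$$

Thus $M^{(2)}\Gamma\ge\theta^2/2$.

Finally, let $s_1$ and $s_0$ be square roots of densities of $M^{(2)}$ and $N\otimes N$, and let $h$ be the Hellinger distance between these laws. Then

$$
\frac{\theta^2}2\le\int\Gamma(s_1^2-s_0^2)=\int\Gamma(s_1-s_0)^2+2\int\Gamma s_0(s_1-s_0)\le8h^2+2\sqrt2\,\theta h .
$$

If $h<\theta/8$, the right side is less than $(1/8+\sqrt2/4)\theta^2<\theta^2/2$, a contradiction. So $t\le8\sqrt L\,h$, which proves (b). ∎

The following is a version, for one-sided mixtures, of the square-root lower bound for products studied by Kontorovich (2024).

**Lemma 4.** *Let $t_0\in[0,1]$ and $0\le\Delta\le j^{-1/2}$. Consider a mixture of $\mathrm{Bin}(j,t)$ laws in which either all $t\ge t_0+\Delta$ or all $t\le t_0-\Delta$. Its total variation distance from $\mathrm{Bin}(j,t_0)$ is at least $\sqrt j\,\Delta/8$.*

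*Proof.* Let $\phi(x)$ be $x-jt_0$ clipped to $[-3\sqrt j,3\sqrt j]$, and let $\mu(t)$ be its mean under $\mathrm{Bin}(j,t)$. With $B\sim\mathrm{Bin}(j-1,t)$,

$$\mu'(t)=jE[\phi(B+1)-\phi(B)]\ge0.$$

By Chebyshev's inequality, $|B-(j-1)t|\le\sqrt j$ with probability at least $3/4$. If $|t-t_0|\le j^{-1/2}$, then on this event both $B$ and $B+1$ are within $3\sqrt j$ of $jt_0$. Thus $\mu'(t)\ge3j/4$ for these $t$.

The mean of $\phi$ under the mixture therefore differs from $\mu(t_0)$ by at least $3j\Delta/4$. The oscillation of $\phi$ is at most $6\sqrt j$, and the claim follows. ∎

**Lemma 5.** *Let $(N_u)$ and $(N'_u)$ be dominated Markov kernels with means $\bar N=EN_U$ and $\bar N'=EN'_U$. Then*

$$
\mathrm H^2\big(E[N_U\otimes N'_U],\ \bar N\otimes\bar N'\big)\le18\,E\big[\mathrm H^2(N_U,\bar N)\,\mathrm H^2(N'_U,\bar N')\big].
$$

The lemma applies to powers of $\Pi_u$ because $\Pi_u\ll\Pi_1$ by (2.1).

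*Proof.* Take jointly measurable densities $f_u$ and $f'_u$, with means $\bar f$ and $\bar f'$. Where $\bar f(z)\bar f'(z')=0$, both joint densities vanish. At other points, put

$$\xi=\sqrt{f_U(z)/\bar f(z)}-1,\qquad\xi'=\sqrt{f'_U(z')/\bar f'(z')}-1,$$

and let $\|\cdot\|$ be the $L^2$ norm over $U$.

The square root of the ratio of the two joint densities is $\|1+\xi+\xi'+\xi\xi'\|$. Since $\|1+\xi\|=\|1+\xi'\|=1$, we have $\|1+\xi+\xi'\|^2=1+2E\xi\xi'$. Using $|x-1|\le|x^2-1|$ for $x\ge0$,

$$
\big|\,\|1+\xi+\xi'+\xi\xi'\|-1\,\big|\le2|E\xi\xi'|+\|\xi\xi'\|\le3\|\xi\xi'\| .
$$

Square this inequality, multiply by $\frac12\bar f(z)\bar f'(z')$, and integrate. Tonelli's theorem gives the result. ∎

**Lemma 6.** *Let Assumptions 1–2 hold and let $r=(k/n)^{1/d}\to0$. Then $b=O(r)$, and the density $\bar p$ of $\bar P$ satisfies*

$$\big\|\sqrt{\bar p}-\sqrt{p_{x_0}}\,(1+\tfrac12b^\top\dot\ell)\big\|_{L^2(\nu)}=o(r).$$

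*Proof.* Put $\varrho(x)=\min\{\|x-x_0\|,1\}$ and $t(x)=(x-x_0)1\{\|x-x_0\|\le1\}$. By (A.5) and Lemma 1(a), $E\varrho(X^*)^4\le C\,EU^{4/d}=O(r^4)$. In particular, $b=Et(X^*)=O(r)$.

Let $e(x)$ be the $L^2(\nu)$ norm of $\sqrt{p_x}-\sqrt{p_{x_0}}\{1+\frac12t(x)^\top\dot\ell\}$. The ratio $e/\varrho$, set to zero at $x_0$, is bounded on $\mathcal X$ and tends to zero at $x_0$. The Cauchy–Schwarz inequality and bounded convergence give $Ee(X^*)^2=o(r^2)$.

For fixed $y$, let $W_y=\frac12t(X^*)^\top\dot\ell(y)$, and let $\|\cdot\|_*$ be the $L^2$ norm over $X^*$. Since $\bar P=EP_{X^*}$, we have $\sqrt{\bar p(y)}=\|\sqrt{p_{X^*}(y)}\|_*$. By the triangle inequality and Tonelli's theorem,

$$\int\Big(\sqrt{\bar p(y)}-\sqrt{p_{x_0}(y)}\,\|1+W_y\|_*\Big)^2\nu(dy)\le Ee(X^*)^2=o(r^2).$$

Moreover, $EW_y=\frac12b^\top\dot\ell(y)$, $\|W_y\|_*\le Cr\|\dot\ell(y)\|$, and

$$0\le\|1+W_y\|_*-1-EW_y\le\min\{\tfrac12\|W_y\|_*^2,\ 2\|W_y\|_*\}.$$

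After division by $r$, the right side tends to zero for each $y$ and is dominated by a multiple of $\|\dot\ell(y)\|$. By dominated convergence it is $o(r)$ in $L^2(P)$, which completes the proof. ∎
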